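# Size guarantees for preprocessing the robust spanning tree problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yaman, Karaşan and Pınar preprocess the robust (minmax regret) spanning tree problem by deleting non-weak edges and fixing strong edges. These rules can leave an arbitrarily large graph untouched. We strengthen both rules and bound what remains in terms of the *radius* $\rho$ of the instance. This is the least number such that some spanning tree is within $\rho$ edge exchanges of the minimum spanning tree of every extreme scenario, ties being broken by a fixed rule. For integer data, $\rho$ is at most the optimal regret. Every instance reduces in polynomial time to an equivalent one with at most $5\rho+1$ nodes and $5\rho^2+7\rho$ edges. If a factor $1+\varepsilon$ may be lost, $(\lceil1/\varepsilon\rceil+7)\rho$ edges suffice. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial time procedure that deletes and contracts edges and preserves the optimal regret can guarantee $O(\rho^{2-\eta})$ edges for any $\eta>0$.

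*Keywords:* Spanning tree; Interval data; Minmax regret; Preprocessing; Kernelization

## 1. Introduction

This paper asks how far an instance of the robust spanning tree problem can be shrunk before it is solved. Each edge cost varies independently in an interval, and one seeks a spanning tree whose largest deviation from the optimum, or regret, is smallest. Yaman, Karaşan and Pınar [16] call an edge *weak* if it lies on a minimum spanning tree in some scenario, and *strong* if it does so in every scenario. They prove that robust trees use only weak edges and that, when no interval is a single point, some robust tree contains all strong edges.

These rules carry no guarantee on the size of the remaining graph. Take a wheel whose rim edges have the interval $[0,1]$ and whose spokes have the interval $[2,3]$. The optimal regret is 2 however large the wheel is, yet every edge is weak and none is strong.

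We refine both rules. The weak edges are arranged in layers, of which only the first few are needed, and the strong edges are replaced by a larger class. The resulting procedure leaves at most $5\rho+1$ nodes and $5\rho^2+7\rho$ edges, where $\rho$ is the radius of Definition 2.1. The number of edges drops to $35\rho$ on planar graphs, and to $O(\rho/\varepsilon)$ on all graphs if a factor $1+\varepsilon$ may be lost. For integer data the radius is at most the optimal regret, so the wheel shrinks to constant size. Under standard complexity assumptions, the linear bound on nodes and the exponent 2 for edges are best possible.

The problem has been studied extensively since [16]. Aron and Van Hentenryck [2] and Averbakh and Lebedev [3] proved it NP-hard. Kasperski and Zieliński gave a 2-approximation [10] and showed that ratio $1.00256$ is NP-hard to achieve [11]. When all intervals are $[0,1]$, our radius is the treeradius of Lee, Tsai and Wang [13]. Escoffier, Monnot and Spanjaard [8] found tractable cases at bounded distance from trivial instances. On the preprocessing side, Aron and Van Hentenryck [1] detect weak edges faster and use them inside a search procedure. The closest size guarantee known to us is that of Fafianie, Kratsch and Quyen [9], who reduce a minimum spanning tree instance with $p$ uncertain edges to $2p$ edges. That bound gives nothing when all edges are uncertain.

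Several ingredients are borrowed. Contracting edges that survive in extreme scenarios appears in [7,9]. Our layers adapt the repeated spanning forests of Nagamochi and Ibaraki [15]. Writing tree costs as integrals over thresholds is standard. The lower bound uses the composition method of [4–6] and a variant of the packing gadgets in [3,11].

We use the following notation. The graph $G=(V,E)$ is connected, has $n$ nodes and $m$ edges, and may have loops and parallel edges. Edge $e$ has a rational interval $[\underline c_e,\bar c_e]$, and is *degenerate* if $\underline c_e=\bar c_e$. For $S\subseteq E$, let $\underline c_S$ and $\bar c_S$ be the sums of these bounds over $S$, and let $w(S)=\bar c_S-\underline c_S$. In *scenario $S$*, the edges of $S$ are at their upper bounds and all other edges are at their lower bounds. The minimum spanning tree cost in this scenario is $z(S)$. By [16, Proposition 3.1], the regret of a spanning tree $T$ is
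$$d_T=\bar c_T-z(T).$$
A *robust tree* attains $d^*=\min_T d_T$.

The rank $r(X)$ of $X\subseteq E$ is the size of a largest forest in $X$. The set $X$ *spans* an edge if it connects the ends of that edge. A *cut* is the set of edges leaving a node set; the symmetric difference of two cuts is a cut. A *minor* arises by deleting and contracting edges, the other edges keeping their intervals. Spanning subgraphs are identified with their edge sets. Expressions such as $d_T^H$ and $d^*(H)$ refer to the instance $H$.

Section 2 introduces the two refined classes of edges and bounds their effect on the size of the graph. Section 3 relates them to robust trees, proves the main theorem (Theorem 3.3), and gives the lower bound. Section 4 concludes.

## 2. Layers of weak edges and almost strong edges

Everything in this section depends only on the order of the interval bounds. Let the symbols $e^-$ and $e^+$ stand for the lower and upper bound of $e$. Fix a total order $\prec$ of these $2m$ symbols by nondecreasing value. Symbols of equal value are listed as follows:

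1. upper bounds of non-degenerate edges;
2. bounds of degenerate edges, each $e^-$ immediately followed by $e^+$;
3. lower bounds of non-degenerate edges.

Remaining ties are broken arbitrarily. Minors inherit the order.

### 2.1. Kruskal trees and layers of weak edges

**Definition 2.1.** For $S\subseteq E$, the *Kruskal tree* $K(S)$ is the output of Kruskal's algorithm when each edge $e$ is scanned at position $e^+$ if $e\in S$, and at position $e^-$ otherwise. The *radius* of the instance is
$$\rho=\min_T\ \max_{S\subseteq E}|T\setminus K(S)|,$$
where $T$ ranges over the spanning trees. A tree attaining the minimum is a *center*.

The tree $K(S)$ is a minimum spanning tree in scenario $S$, so its edges are weak. Our algorithms never compute $\rho$ or a center.

An edge is accepted exactly when the edges scanned before it do not span it. This gives a monotonicity property:

**(M)** An edge of a Kruskal tree stays in the tree if it is moved to its lower bound, or if other edges are moved to their upper bounds.

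**Lemma 2.1.** *If $C\subseteq K(\emptyset)$, then $G/C$ has radius at most $\rho$. If $K(E)\subseteq H\subseteq E$, then $H$ has radius at most $\rho$.*

**Proof.** A Kruskal tree is the unique minimum spanning tree when scanning positions are used as costs. Hence contracting edges in it, or deleting edges outside it, leaves the rest of it unchanged. Let $T_0$ be a center.

For $S\subseteq E\setminus C$, property (M) gives $C\subseteq K(S)$. The Kruskal trees of $G/C$ are therefore the sets $K(S)\setminus C$. Choose a spanning tree $T$ with $C\subseteq T\subseteq C\cup T_0$. Then $T\setminus C$ is a spanning tree of $G/C$, and $T\setminus K(S)\subseteq T_0\setminus K(S)$.

For $S\subseteq H$, let $K=K(S\cup(E\setminus H))$. By (M), an edge of $K\setminus H$ would lie in $K(E)$. So $K\subseteq H$, and $K$ is the Kruskal tree of $H$ for $S$. Choose a spanning tree $T$ with $T_0\cap H\subseteq T\subseteq H$. Then $K\setminus T\subseteq K\setminus T_0$. □

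We generate weak edges in rounds. Each round raises all edges found so far and recomputes the tree.

**Definition 2.2.** Let $S_0=\emptyset$ and $S_i=S_{i-1}\cup K(S_{i-1})$. The $i$th *layer* is $A_i=S_i\setminus S_{i-1}$. Put $H_q=S_q\cup K(E)$.

The set $H_q$ is a union of $q+1$ Kruskal trees, each of which has at most $\rho$ edges outside a fixed center. Hence
$$|H_q|\le n-1+(q+1)\rho. \tag{1}$$

### 2.2. Almost strong edges

**Definition 2.3.** A *witness* for an edge $e$ is a cut $Q$ containing $e$ such that

- $e^+\prec f^+$ for every $f\in Q\setminus\{e\}$, and
- at most one $f\in Q\setminus\{e\}$, called the *exceptional* edge, has $f^-\prec e^+$.

An edge with a witness is *almost strong*. Let $P$ be the set of almost strong edges. From now on,
$$C=P\cap K(P)\cap K(\emptyset).$$

The set $C$ will be contracted. If no edge is degenerate, it contains every strong edge $e$. Indeed, $e$ lies on a minimum spanning tree in scenario $\{e\}$. Every other edge $f$ of its fundamental cut satisfies $\bar c_e\le\underline c_f$, and hence $e^+\prec f^-$. So this cut is a witness, and $e$ lies in every Kruskal tree.

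The whole set $C$ can be found within the time bound given in [16] for testing a single edge.

**Proposition 2.1.** *The sets $P$ and $C$ can be computed in $O(m\log m)$ time.*

**Proof.** Loops are not almost strong and can be ignored. Traverse $\prec$, starting from the empty graph on $V$. Insert one copy of $f$ at $f^-$ and two more copies at $f^+$. An edge $e$ has a witness exactly when, just before $e^+$, its ends are separated by a cut with at most two edges.

La Poutré, van Leeuwen and Overmars [12] process $\mu$ edge insertions on $N$ initially isolated nodes in $O(N\log N+\mu)$ time, and answer in constant time whether two nodes are 3-edge-connected. Here $N,\mu=O(m)$, even if copies are subdivided to avoid parallel edges. This yields $P$. Two runs of Kruskal's algorithm then yield $C$. □

The next lemma is the key to the bound on nodes. If edges that are not almost strong are raised together, at least a third of them are left out of the tree.

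**Lemma 2.2.** *If $I\subseteq E\setminus P$, then $|I|\le3\,|I\setminus K(I)|$.*

**Proof.** Follow the run that produces $K(I)$. For a current component $Z$, let $a(Z)$ count the ends of edges of $I$ that lie in $Z$, with multiplicity. Put
$$\Phi=\sum_Z\min\{3,a(Z)\}.$$
Initially $\Phi\le2|I|$, and merging components never increases $\Phi$.

Suppose that $e\in I$ is accepted and joins $Z$ to $Z'$. No other edge $f$ leaving $Z$ has been scanned yet. Thus $e^+\prec f^+$, and $e^+\prec f^-$ if $f\notin I$. The cut leaving $Z$ is not a witness for $e$, so it contains at least two edges of $I$ besides $e$. Hence $a(Z)\ge3$, and likewise $a(Z')\ge3$. The merger therefore lowers $\Phi$ by 3.

It follows that $3|I\cap K(I)|\le2|I|$, which is the claim. □

**Theorem 2.1.** *The graph $G/C$ has at most $5\rho+1$ nodes.*

**Proof.** Let $T_0$ be a center and $I=T_0\setminus P$. Lemma 2.2 gives $|I|\le3|T_0\setminus K(I)|\le3\rho$. Since $C$ is a forest, $G/C$ has $n-|C|$ nodes, and
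$$n-1-|C|\le|T_0\setminus C|\le|I|+|T_0\setminus K(P)|+|T_0\setminus K(\emptyset)|\le5\rho.\qquad\square$$

## 3. Robust trees

We first restate the problem as a minimization over all edge sets. This form is used to justify deleting the later layers and contracting $C$. We then combine the two steps and examine how far the result could be improved.

### 3.1. An unconstrained formulation

**Definition 3.1.** For $S\subseteq E$, let $F(S)=w(S)+z(E\setminus S)-z(S)$.

**Proposition 3.1.** *Every spanning tree $T$ satisfies $F(T)\le d_T$. Every $S\subseteq E$ satisfies $d_{K(E\setminus S)}\le F(S)$. In particular, $\min_S F(S)=d^*$, and some Kruskal tree is robust.*

**Proof.** The first claim follows from $z(E\setminus T)\le\underline c_T$. For the second, let $T=K(E\setminus S)$. Then
$$\bar c_T=z(E\setminus S)+w(S\cap T),\qquad z(T)\ge z(S\cap T)\ge z(S)-w(S\setminus T).$$
Subtracting gives $d_T\le F(S)$. □

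Both $d_T$ and $F$ decompose over cost thresholds. For real $t$, put
$$L_t=\{e:\underline c_e\le t\},\qquad U_t=\{e:\bar c_e\le t\},\qquad E_t=L_t\setminus U_t.$$
For $X\subseteq E_t$, put
$$r_t(X)=r(U_t\cup X)-r(U_t),\qquad \nu_t(X)=|X|-r_t(X).$$
Adding an edge to $X$ raises exactly one of $r_t(X)$ and $\nu_t(X)$ by one and leaves the other unchanged.

For spanning trees $T,T'$ and cost vectors $c,c'$,
$$\sum_{e\in T}c_e-\sum_{e\in T'}c'_e=\int\big(|\{e\in T':c'_e\le t\}|-|\{e\in T:c_e\le t\}|\big)\,dt.$$
A minimum spanning tree in scenario $S$ has exactly $r(U_t\cup(L_t\setminus S))$ edges of cost at most $t$. Consequently,
$$d_T=\int d_T(t)\,dt,\quad\text{where}\quad d_T(t)=r\big(U_t\cup(L_t\setminus T)\big)-|T\cap U_t|\ge0, \tag{2}$$
and
$$F(S)=\int\big(r_t(E_t\setminus S)+\nu_t(E_t\cap S)\big)\,dt. \tag{3}$$

We can now compare the radius with the optimal regret.

**Proposition 3.2.** *If all interval bounds are integers, then $\rho\le d^*$.*

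**Proof.** Let $T$ be a robust Kruskal tree and $T'$ any Kruskal tree. Fix an integer $t$ and put
$$J=\{e\in T\setminus T':\bar c_e=t+1\},\qquad W=U_t\cup(L_t\setminus T),\qquad B=W\cup(T\setminus J).$$
We show that $B$ spans $J$.

A non-degenerate edge $e\in J$ was rejected in the run that produced $T'$. It is therefore spanned by edges $f\in T'$ with $f^-\prec e^+$. By the tie rule and integrality, these edges lie in $T'\cap L_t$, which is contained in $B$. Since $L_t\setminus B$ consists of non-degenerate edges of $J$, the set $B$ spans all of $L_t$.

Next consider the degenerate edges of $T\cup T'$ of cost $t+1$, in the order $\prec$. Such an edge belongs to $B$ if it lies in both trees. Otherwise it is spanned by earlier edges of the tree that omits it. Each of those edges lies in $L_t$ or is an earlier degenerate edge of cost $t+1$. By induction, $B$ spans all the edges considered. Hence $B$ spans $J$, and therefore $T$.

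It follows that
$$n-1=r(B)\le r(W)+(n-1)-|J|-|T\cap U_t|,$$
that is, $|J|\le d_T(t)$. The integrand of (2) is constant on $[t,t+1)$, so summing over all integers $t$ gives $|T\setminus T'|\le d^*$. □

If all intervals are $[0,1]$, then every spanning tree is a Kruskal tree and $d_T=\max_{T'}|T\setminus T'|$. In that case $\rho=d^*$.

### 3.2. Robust trees and layers of weak edges

Deleting weak edges restricts both the tree that we choose and the trees with which it is compared. The next lemma shows that the optimum does not increase, provided that $K(E)$ is kept.

**Lemma 3.1.** *If $K(E)\subseteq H\subseteq E$, then $d^*(H)\le d^*$.*

**Proof.** The set $K(E)\cap U_t$ spans $U_t$. Hence $r_t$ and $\nu_t$ take the same values in $H$ as in $G$ on subsets of $E_t\cap H$. Both functions are monotone, so (3) gives $F^H(S\cap H)\le F(S)$ for all $S$. Apply Proposition 3.1 to both instances. □

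We must also bound how much the subgraph understates the regret of a tree.

**Theorem 3.1.** *Let $q\ge2$ and $H=H_q$. Every spanning tree $T\subseteq H$ satisfies*
$$d_T^H\le d_T\le\frac q{q-1}\,d_T^H.$$
*If $q\ge n$, then $d_T=d_T^H$.*

**Proof.** Fix $t$ and put
$$W=H\cap\big(U_t\cup(L_t\setminus T)\big),\qquad X=L_t\setminus H,\qquad j=r(W\cup X)-r(W)\ge0.$$
By (2),
$$d_T^H(t)=r(W)-|T\cap U_t|,\qquad d_T(t)=d_T^H(t)+j.$$
Also, $W$ spans $U_t$, because $K(E)\subseteq H$.

Let $1\le i\le q$. In the run that produces $K(S_{i-1})$, every edge of $X$ is at its lower bound and is rejected. It is therefore spanned by accepted edges of cost at most $t$. Such an edge lies in $U_t$ if it belongs to $S_{i-1}$, and in $A_i\cap L_t$ otherwise.

Put $Y_i=A_i\cap T\cap E_t$. Since $A_i\cap L_t\subseteq W\cup Y_i$, the set $W\cup Y_i$ spans $X$. Thus $r(W\cup X\cup Y_i)\le r(W)+|Y_i|$, which gives
$$0\le r(W\cup X\cup Y_i)-r(W\cup X)\le|Y_i|-j. \tag{4}$$

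The sets $Y_1,\dots,Y_q$ are disjoint subsets of $T\cap E_t$. By (4) and submodularity of the rank,
$$r\big(W\cup X\cup(T\cap E_t)\big)\le r(W)+j+|T\cap E_t|-qj.$$
The set on the left contains the forest $T\cap L_t$, so its rank is at least $|T\cap U_t|+|T\cap E_t|$. Therefore $(q-1)j\le d_T^H(t)$. Integrating proves the first assertion.

By (4), we also have $qj\le\sum_i|Y_i|\le n-1$. So $j=0$ for every $t$ when $q\ge n$. □

Contraction creates parallel edges. These are handled by a simpler rule.

**Lemma 3.2.** *Let $H$ consist of $K(E)$ and, for each pair of distinct adjacent nodes, the two edges joining them whose lower bounds come first (or the only such edge). Then $d_T=d_T^H$ for every spanning tree $T\subseteq H$, and $d^*(H)=d^*$.*

**Proof.** A tree contains at most one of two parallel edges. So in scenario $T$, every non-loop edge outside $H$ is parallel to an edge of $H\setminus T$ that costs no more. Hence $z(T)=z^H(T)$, and $d_T=d_T^H$. This gives $d^*\le d^*(H)$, and Lemma 3.1 gives the reverse inequality. □

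### 3.3. Robust trees and almost strong edges

**Lemma 3.3.** *If $e$ is almost strong, then $F(S\cup\{e\})\le F(S)$ for every $S\subseteq E$.*

**Proof.** Assume $e\notin S$, and let $Q$ be a witness for $e$. The integrand of (3) can change only when $e\in E_t$. For such $t$, the cut $Q$ misses $U_t$, and $Q\cap E_t$ contains only $e$ and possibly the exceptional edge.

Suppose that there is an exceptional edge and that it lies in $E_t\setminus S$. Then $Q$ misses $U_t\cup(E_t\cap S)$, so this set does not span $e$. Adding $e$ to $S$ leaves $\nu_t(E_t\cap S)$ unchanged and does not increase $r_t(E_t\setminus S)$.

Otherwise, $e$ is the only edge of $Q$ in $U_t\cup(E_t\setminus S)$. Adding $e$ to $S$ then lowers $r_t(E_t\setminus S)$ by one and raises $\nu_t(E_t\cap S)$ by at most one. □

**Lemma 3.4.** *Every edge of $P\setminus C$ is almost strong in $G/C$.*

**Proof.** Let $e\in P\setminus C$. A cut of $G$ that misses $C$ is a cut of $G/C$, so it suffices to find a witness for $e$ that misses $C$. Choose a witness $Q$ with no exceptional edge if there is one. Otherwise choose $Q$ so that the upper bound of its exceptional edge $f$ comes as late as possible.

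Suppose that $f$ exists and lies in $C$. Let $Q_f$ be a witness for $f$. Since $e^+\prec f^+$, we have $e\notin Q_f$. The cut $Q\triangle Q_f$ therefore contains $e$ but not $f$. Each of its other edges $g$ satisfies $e^+\prec g^-$, except possibly the exceptional edge of $Q_f$, whose upper bound comes after $f^+$. So $Q\triangle Q_f$ is a witness for $e$ that contradicts the choice of $Q$.

Thus every $g\in Q\cap C$ satisfies $e^+\prec g^-$. For each such $g$, let $D_g$ be its fundamental cut in $K(\emptyset)$. Then $D_g\cap C=\{g\}$. Moreover, $g$ is the first edge of $D_g$ scanned in the run for $K(\emptyset)$, so $e^+\prec h^-$ for all $h\in D_g$. The symmetric difference of $Q$ with all these cuts $D_g$ is a witness for $e$ that misses $C$. □

**Theorem 3.2.** *We have $d^*(G/C)=d^*$. If $T'$ is a spanning tree of $G/C$, then the tree*
$$T=K\big(E\setminus(T'\cup P)\big) \tag{5}$$
*satisfies $d_T\le d_{T'}^{G/C}$.*

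**Proof.** Write $z'$ and $F'$ for the functions $z$ and $F$ of $G/C$. Let $P\subseteq S\subseteq E$. Since $C\subseteq P\cap K(P)$, property (M) gives $C\subseteq K(S)$. Since $C\subseteq K(\emptyset)$, it also gives $C\subseteq K(E\setminus S)$. Hence
$$z(S)=z'(S\setminus C)+\bar c_C,\qquad z(E\setminus S)=z'(E\setminus S)+\underline c_C,$$
and therefore
$$F(S)=F'(S\setminus C). \tag{6}$$

By Lemma 3.3, some minimizer of $F$ contains $P$. So (6) and Proposition 3.1 give $d^*(G/C)\le d^*$.

For the tree (5), we have
$$d_T\le F(T'\cup P)=F'\big(T'\cup(P\setminus C)\big)\le F'(T')\le d_{T'}^{G/C}.$$
The outer inequalities come from Proposition 3.1, and the equality is (6). The middle inequality follows from Lemma 3.4 and Lemma 3.3 applied in $G/C$. Taking $T'$ robust gives $d^*\le d^*(G/C)$. □

### 3.4. The preprocessing theorem

**Theorem 3.3.** *Let $G$ be a connected graph with interval data and radius $\rho$.*

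*(a) In $O(m\log m+\rho^3)$ time one can compute a minor $M$ with at most $5\rho+1$ nodes and $5\rho^2+7\rho$ edges such that $d^*(M)=d^*$. For every spanning tree $T'$ of $M$, the tree (5) satisfies $d_T\le d_{T'}^M$. The minor has at most $35\rho$ edges if $G$ is planar, and $O(\rho)$ edges if $G$ excludes a fixed graph as a minor.*

*(b) For $0<\varepsilon\le1$, in $O(\varepsilon^{-1}m\log m)$ time one can compute a minor $M$ with at most $5\rho+1$ nodes and $(\lceil1/\varepsilon\rceil+7)\rho$ edges such that $d^*(M)\le d^*$. For every spanning tree $T'$ of $M$, the tree (5) satisfies $d_T\le(1+\varepsilon)\,d_{T'}^M$.*

*For integer data, all these bounds also hold with $d^*$ in place of $\rho$.*

**Proof.** Contract $C$, and apply Lemma 3.2 to $G/C$. By Proposition 2.1 this takes $O(m\log m)$ time. Call the result $G'$. It has $n'\le5\rho+1$ nodes by Theorem 2.1, radius at most $\rho$ by Lemma 2.1, and fewer than $n'^2$ edges. By Theorem 3.2 and Lemma 3.2, we have $d^*(G')=d^*$, and (5) converts spanning trees of $G'$ without increasing their regret. If $n'=1$, then $G'$ has no edges and we take $M=G'$. Assume $n'\ge2$.

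For (a), let $M$ be the subgraph $H_q$ of $G'$ with $q=n'$. By (1), it has at most $5\rho+(5\rho+2)\rho$ edges. It is found by $n'+1$ runs of Kruskal's algorithm on sorted data, each taking $O(n'^2)$ time. Lemma 3.1 and Theorem 3.1 give the assertions about regret.

A simple planar graph on $n'$ nodes has at most $3(n'-1)$ edges. So if $G$ is planar, then $G'$ has at most $7(n'-1)\le35\rho$ edges. A simple graph that excludes a fixed minor has $O(n')$ edges [14], which gives the remaining claim of (a).

For (b), take $q=\lceil1/\varepsilon\rceil+1$ instead, so that $q/(q-1)\le1+\varepsilon$. Apply (1), Lemma 3.1 and Theorem 3.1 to $G'$.

The last sentence follows from Proposition 3.2. □

Thus one further run of Kruskal's algorithm turns a robust tree of the minor in (a) into a robust tree of $G$. Approximation ratios carry over in the same way. The mixed integer program of [16], written for this minor, has $O(\rho^2)$ binary variables and $O(\rho^3)$ continuous variables.

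For integer data the numbers can be made small too, which gives a kernel in the sense of parameterized complexity.

**Corollary 3.1.** *For integer data and an integer $k\ge2$, the question whether $d^*\le k$ reduces in polynomial time to the same question for an instance of $O(k^2\log k)$ bits.*

**Proof.** If the minor in Theorem 3.3(a) has more than $5k^2+7k$ edges, then $d^*>k$, and we output a trivial negative instance. Otherwise, sort its distinct interval bounds and shorten every gap longer than $k+1$ to length $k+1$. On each gap the integrand of (3) is a constant nonnegative integer. Hence the sets $S$ with $F(S)\le k$ remain the same. After a common shift, all bounds are nonnegative integers of size $O(k^3)$. □

**Corollary 3.2.** *A robust tree can be found in time $2^{10\rho}$ times a polynomial in the input size.*

**Proof.** By Proposition 3.1, it suffices to minimize $F$ on the minor in Theorem 3.3(a). Decide membership in $S$ edge by edge, in the order of the lower bounds. Leave $e$ out of $S$ if it is spanned by the earlier edges outside $S$, or by the earlier edges in $S$. Otherwise try both choices.

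Whenever $e\in E_t$, all earlier edges lie in $L_t$. So removing $e$ from $S$ leaves $r_t(E_t\setminus S)$ unchanged in the first forced case, and lowers $\nu_t(E_t\cap S)$ by one in the second. In neither case does $F$ increase, so some branch reaches a minimizer. Along any branch, the edges for which a choice is made form two forests. There are therefore at most $10\rho$ of them. □

Under the Exponential Time Hypothesis, the case of intervals $[0,1]$ needs time $2^{\Omega(n)}$ [13]. Since $\rho<n$, the exponent in Corollary 3.2 cannot then be lowered to $o(\rho)$.

### 3.5. Limits of preprocessing

The bound on nodes is optimal up to its constant unless $\mathrm P=\mathrm{NP}$. Suppose that a polynomial time procedure always produced a minor with the same optimal regret and at most $\beta\rho+O(1)$ nodes, where $\beta<1$. Since $\rho<n$, repeating it would leave a constant number of nodes. Enumeration would then solve an NP-hard problem in polynomial time.

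For the edges we use the following criterion of Dell and van Melkebeek [6], in the form given in [4,5]. Suppose that any $\tau$ instances of an NP-hard problem, each of length at most $s$, can be combined in polynomial time into one instance of a parameterized problem. Suppose that this instance has parameter at most $\tau^{1/2}s^{O(1)}$, and is positive exactly when one of the given instances is. Then, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, instances with parameter $p$ cannot be mapped in polynomial time to equivalent instances of a fixed problem with $O(p^{2-\eta})$ bits, for any $\eta>0$.

**Theorem 3.4.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $\eta>0$. Even when all intervals are $[0,1]$, the question whether $d^*\le k$ cannot be reduced in polynomial time to an instance of a fixed decision problem with $O(n^{2-\eta})$ bits.*

**Proof.** We combine 3-CNF formulas, first into a set packing instance and then into a graph. By repeating formulas and renaming variables, we may assume that they are $\varphi_{ij}$, for $1\le i,j\le N$, on the variables $x_1,\dots,x_s$, where $N=\lceil\tau^{1/2}\rceil$. A *pair* is $\pi=(j,\gamma)$, where $1\le j\le N$ and $\gamma$ is any of the $O(s^3)$ clauses with at most three literals on these variables.

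The ground set has two kinds of elements. The *keys* are the variables, the pairs, and two symbols $a,b$. Each pair $\pi=(j,\gamma)$ also has *private elements*: $a_\pi$, $b_\pi$, and one element $(\pi,\lambda)$ for each literal $\lambda$ of $\gamma$. The family consists of the following sets:

- for each variable $x$ and each truth value, the set containing $x$ and all elements $(\pi,\lambda)$ in which $\lambda$ is the literal of $x$ falsified by that value;
- for each $i$, the set $\{a\}\cup\{a_{(j,\gamma)}:1\le j\le N,\ \gamma\in\varphi_{ij}\}$;
- for each $j$, the set containing $b$ and $b_{(j,\gamma)}$ for all $\gamma$;
- for each pair $\pi$ and each of its private elements $y$, the set $\{\pi,y\}$.

There are $O(Ns^3)$ elements and sets. Let $\kappa$ be the number of keys.

Every set contains exactly one key. A collection of $\kappa$ disjoint sets therefore selects a truth assignment, an index $i$, an index $j$, and an otherwise uncovered private element for every pair. The pair $(j',\gamma)$ has such an element exactly when $j'\ne j$, or $\gamma\notin\varphi_{ij'}$, or the assignment satisfies $\gamma$. So $\kappa$ disjoint sets exist if and only if some $\varphi_{ij}$ is satisfiable.

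Now build a graph with a root, a node for each element, and a node for each set. Join each element to the root by two parallel edges. Join each set to the root and to its elements. Give all edges the interval $[0,1]$. Then $n=O(Ns^3)$, and $d_T=r(E\setminus T)$ by (2).

A tree $T$ contains at most one of two parallel edges, so the root and all elements lie in one component of $(V,E\setminus T)$. Every other component is a single set node whose edges all belong to $T$. Two such sets are disjoint, since a common element would give a 4-cycle in $T$ through the root. Conversely, the edges at any collection of disjoint sets form a forest, which extends to a spanning tree.

Hence $d^*$ equals $n-1$ minus the largest number of disjoint sets. Take $k=n-1-\kappa$ and apply the criterion with parameter $n$. □

**Corollary 3.3.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $0<\eta<1$. No polynomial time procedure has the guarantees of Theorem 3.3(a) with $O(\rho^{2-\eta})$ edges on all graphs. No procedure running in time polynomial in the input size and $1/\varepsilon$ has the guarantees of Theorem 3.3(b) with $O(\rho/\varepsilon^{1-\eta})$ edges.*

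**Proof.** Apply such a procedure to an instance with intervals $[0,1]$, taking $\varepsilon=1/n$ in the second case. In both cases,
$$d^*(M)\le d^*\le(1+1/n)\,d^*(M).$$
Both optimal values are integers smaller than $n$, so they are equal. Since $\rho<n$, the minor $M$ and a threshold $k<n$ can be encoded in $O(n^{2-\eta}\log n)$ bits. This contradicts Theorem 3.4. □

## 4. Conclusion

The weak and strong edge rules of [16] extend to a procedure whose output size depends only on the radius of the instance, and hence, for integer data, is bounded in terms of the optimal regret. The procedure uses only the order of the interval bounds and allows degenerate edges. It leaves linearly many nodes and quadratically many edges in the radius, and neither exponent can be lowered under the stated complexity assumptions. The best constant in the bound on nodes, which lies between 1 and 5 unless $\mathrm P=\mathrm{NP}$, remains open. We have not tested the procedure computationally.
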